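# Block-k Stationary Points Break the s log(n/s) Barrier in Sparse Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A block-$k$ stationary point of a sparse optimization problem is a feasible point that cannot be improved by changing $k$ coordinates. This paper quantifies what is gained by raising $k$. Recovering all $s$-sparse signals in $\mathbb R^n$ by $\ell_1$ minimization takes $\Omega(s\log(n/s))$ measurements, whatever the matrix. We construct matrices with $O(s+s\log(n/s)/\sqrt k)$ rows for which every $s$-sparse signal is the only block-$k$ stationary point of its sparsity constrained least squares problem. If the sparsity budget is at least twice the sparsity of the signal, then $O(s+s\log(n/s)/k)$ rows serve all budgets up to $s$. We prove that this second bound is optimal among all matrices up to a factor $O(\log s)$. In particular, blocks of polylogarithmic size remove all spurious stationary points with $O(s)$ measurements. For arbitrary observations, every block-$k$ stationary point is a constant-factor approximation, and the block decomposition algorithm reaches such accuracy at a linear rate. Our matrices have small, nearly dependent sets of columns, and we show that large savings require this.

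## 1 Introduction

Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, let $f(x)\triangleq\frac12\|Ax-b\|^2$. We study the sparsity constrained problem and its regularized counterpart:

$$
\boxed{\min_x f(x)\ \text{ s.t. }\ \|x\|_0\le\sigma}\qquad\text{or}\qquad\boxed{\min_x F(x)\triangleq f(x)+\lambda\|x\|_0}\tag{1}
$$

We call the positive integer $\sigma$ the *budget*.

Yuan, Shen and Zheng [1] attack (1) by repeatedly choosing $k$ coordinates and optimizing over them by exhaustive search. They introduce block-$k$ stationary points and show that the set of these points shrinks as $k$ grows, until only global minimizers remain. They suggest that, on structured problems, a small $k$ may already be enough.

This raises a quantitative question: can a small block solve recovery problems that relaxations and single swaps cannot, and by what margin? We measure the margin by the number of rows of $A$. The existing results are as follows.

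**▶ Relaxation.** For random matrices, $\ell_1$ minimization recovers all $s$-sparse signals from $O(s\log(n/s))$ measurements [2]. No matrix does better: recovering all $2t$-sparse signals forces $m\ge t\log(n/4t)/\log 9$ ([3]; [4, Theorem 10.11]). Minimizing $\ell_p$ with small $p$ needs fewer measurements [5], but that guarantee concerns the global minimizer of a nonconvex problem. ♠ Our guarantee goes below the $\ell_1$ bound and holds for every block-$k$ stationary point.

**▶ Greedy Pursuit and Thresholding.** The standard guarantees assume a restricted isometry or a bounded restricted condition number [6, 7, 8], which again costs $\Omega(s\log(n/s))$ rows. For worst-case matrices, a nearly linear dependence of the output sparsity on the condition number is conditionally necessary [9]. ♠ Our matrices are very ill-conditioned, yet their approximation ratio is an absolute constant.

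**▶ Local Combinatorial Search.** Beck and Eldar [10] study single swaps, and Hazimeh and Mazumder [11] study swaps of several coordinates. The closest earlier work is by Gamarnik and Zadik [12]. For Gaussian designs, under assumptions on signal and noise, they show that local search succeeds above a constant multiple of $s\log n$ measurements. Below a smaller multiple, an overlap gap obstructs it. ♠ We show that a suitable design avoids such obstructions, and we give a lower bound valid for every design.

**▶ Algebraic Decoding.** Prony's method recovers an $s$-sparse signal from $2s$ special measurements [4, Chapter 2]. It says nothing about the stationary points of (1). ♠ Our decoder is generic descent on (1) and uses no knowledge of how $A$ was built.

**Contributions.**

**(i)** We construct matrices for which blocks of size $k$ divide the term $s\log(n/s)$ by $\sqrt k$, or by $k$ when the budget has slack (Sections 2 and 3). To our knowledge, these are the first matrices with $o(s\log(n/s))$ rows for which a small block size excludes all spurious stationary points.

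**(ii)** We prove that on these matrices the algorithm of [1] converges linearly to the signal from every feasible starting point (Section 4).

**(iii)** We prove that no matrix gains more than a factor $O(k\log s)$ (Section 5).

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $A_j$ for the $j$-th column of $A$, and $e_j$ for the $j$-th unit vector. A vector is $t$-sparse if it has at most $t$ nonzeros. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 The Proposed Measurement Matrices

Fix integers $1\le r\le s\le n$ with $n\ge2$. The parameter $r$ is the factor we will save. Set

$$
\delta\triangleq10^{-4},\qquad \eta\triangleq10^{-7}/n,\qquad \varepsilon\triangleq\eta/(2n)^{2r+1}.
$$

> **Construction 1.**
>
> **(S1)** Let $d\ge 0$ be the least integer with $r2^d\ge n$. Bisect the interval $\{1,\dots,r2^d\}$ repeatedly, obtaining a complete binary tree of intervals whose leaves have length $r$. Let $\ell(u)$ be the depth of node $u$, with the root at depth $0$.
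>
> **(S2)** Let $\Phi$ have one row for each node $u$ and each $\nu\in\{0,\dots,r-1\}$, defined by
> $$(\Phi x)_{u,\nu}\triangleq\varepsilon^{\,r\ell(u)+\nu}\sum_{i\in u,\ i\le n} i^{\nu}x_i .$$
> It has $N<4n$ rows.
>
> **(S3)** Let $G\in\mathbb R^{m\times N}$ have independent uniform entries in $\{\pm1/\sqrt m\}$. Output $A\triangleq G\Phi$.

For $v=\Phi x$, let $v_u\in\mathbb R^r$ be the block of rows of node $u$. It records the first $r$ moments of $x$ on $u$. If $w,w'$ are the children of $u$, then

$$
v_w+v_{w'}=\varepsilon^r v_u.\tag{2}
$$

The construction has two useful properties, both proved in the Appendix.

**▶ Few coordinates cannot reach deep rows.** The rows below a node are negligible unless the moments of that node nearly cancel, and this takes more than $r$ nonzeros.

**Lemma 1.** *Let $y$ be supported in a node $u$, with $\|y\|_0\le a\le r$. The entries of $\Phi y$ in the rows $(u,\nu)$ with $\nu\ge a$, together with those in the rows of all strict descendants of $u$, have norm at most $\eta\|(\Phi y)_u\|$. Moreover, $\|\Phi x\|\ge\varepsilon^{r(d+1)}\|x\|$ for all $x\in\mathbb R^n$.*

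**▶ The matrix $\Phi$ can be compressed.** By Lemma 1, a $2s$-sparse vector activates only $O(s/r)$ branches of the tree. We therefore pay one logarithm per $r$ nonzeros.

**Proposition 1.** *If $m\ge C\big(s+\frac sr\log\frac{en}s\big)$, then with probability at least $1-e^{-cm}$,*

$$
(1-\delta)\|\Phi h\|^2\le\|Ah\|^2\le(1+\delta)\|\Phi h\|^2\quad\text{for all }2s\text{-sparse }h.\tag{3}
$$

**Remarks.** **(i)** Inequality (3) compares $\|Ah\|$ with $\|\Phi h\|$. It is not the restricted isometry property, which is impossible with so few rows. **(ii)** Trees of polynomial moments are familiar from Alpert's multiwavelets [13]. Saving measurements by counting subtrees is the idea of model-based compressive sensing [14]. There the signal is assumed to have tree structure. Here the signal is an arbitrary sparse vector, and the matrix creates the structure.

**A Small Example.** For $n=4$ and $r=2$, the root rows of $\Phi$ are $(1,1,1,1)$ and $\varepsilon(1,2,3,4)$. The other four rows carry weights $\varepsilon^2$ and $\varepsilon^3$. The image of a 2-sparse vector lies almost entirely in the root rows. The 3-sparse vector $(1,-2,1,0)$ cancels both root rows and is seen only by the leaves.

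## 3 Optimality Analysis

**Definition 1 (Block-$k$ Stationary Point [1]).** A feasible point $x$ of either problem in (1) is block-$k$ stationary if no feasible $z$ with $\|z-x\|_0\le k$ has a smaller objective value.

**Definition 2 (Exactness).** For $t\le\sigma$, the matrix $A$ is $(\sigma,t,k)$-exact if every $t$-sparse $x^*$ is the only block-$k$ stationary point of the constrained problem with $b=Ax^*$ and budget $\sigma$. Among matrices with $n$ columns, define:

- $m_{\rm tight}(n,s,k)$, the least number of rows of an $(s,s,k)$-exact matrix;
- $m_{\rm slack}(n,s,k)$, the least number of rows of a matrix that is $(\sigma,\lfloor\sigma/2\rfloor,k)$-exact for every $\sigma\le s$.

**Theorem 1. Measurement Complexity of the Hierarchy.** *For $n\ge4s$ and $2\le k\le s/2$,*

$$
c\Big(s+\frac{s\log(n/s)}{k\log s}\Big)\le m_{\rm slack}(n,s,k)\le C\Big(s+\frac{s\log(n/s)}{k}\Big),
$$

$$
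c\Big(s+\frac{s\log(n/s)}{k\log s}\Big)\le m_{\rm tight}(n,s,k)\le C\Big(s+\frac{s\log(n/s)}{\sqrt k}\Big).
$$

The proof is completed in Section 5. The upper bounds follow from the next theorem, which allows arbitrary observations. Let $C_0\triangleq5\cdot10^4$, and read $\sigma/0$ as $\infty$.

**Theorem 2. Quality of All Block-$k$ Stationary Points.** *Let $A$ be given by Construction 1 and satisfy (3). Let $b\in\mathbb R^m$ be arbitrary.*

**(a)** *Let $t\le\sigma\le s$ and $k\ge C_0\,r\min\{r,\frac{\sigma}{\sigma-t}\}$. Every block-$k$ stationary point $x$ of the constrained problem satisfies*

$$
\|A(x-x^*)\|\le600\,\|b-Ax^*\|\quad\text{for all }t\text{-sparse }x^*.
$$

*In particular, $A$ is $(\sigma,t,k)$-exact.*

**(b)** *Let $k\ge39r$ and $\lambda>0$. Every $s$-sparse block-$k$ stationary point $x$ of the regularized problem satisfies $F(x)\le C\,F(x^*)$ for all $s$-sparse $x^*$.*

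**Remarks.** **(i)** For every $\gamma>0$, a constant block size gives exactness with $\gamma s\log(n/s)+O(s)$ rows. **(ii)** Taking $r=\lceil\log(en/s)\rceil$ gives $m=O(s)$. The block size is then $O(\log^2(en/s))$ for a tight budget and $O(\log(en/s))$ with slack. If this $r$ exceeds $s$, then $k\ge2s$ and a Vandermonde matrix with $2s$ rows is already exact.

The proof has three steps. We cut $x^*-x$ into small pieces with nearly orthogonal images, group the pieces into moves that respect the budget, and average over the moves. This pattern comes from the analysis of local search for planar clustering [15], and the tree partition is in the style of [16]. The additional difficulty here is that cutting destroys the cancellation of moments, which must be restored without overspending the budget.

Throughout this section, $x$ and $x^*$ are $s$-sparse, with supports $S$ and $T$. We write

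$$
U\triangleq S\cup T,\qquad h\triangleq x^*-x,\qquad v\triangleq\Phi h,\qquad K\triangleq39r .
$$

**Lemma 2. Cutting into Pieces.** *There is a set $\mathcal P$ of at most $|U|/(9r)+1$ pieces with the following data:*

- *vectors $v^p$ with disjoint supports and $\sum_{p\in\mathcal P}v^p=v$;*
- *numbers $\beta_p\ge0$ with $\sum_p\beta_p\le2\eta\sqrt n\,\|v\|$;*
- *integers $\Delta_p\le c_p$ with $|c_p|\le K$;*
- *for each $Q\subseteq\mathcal P$, a vector $g_Q$ supported in $U$.*

*These satisfy:*

**(a)** $\|g_Q\|_0\le K|Q|$ *and* $\big\|\Phi g_Q-\sum_{p\in Q}v^p\big\|\le\sum_{p\in Q}\beta_p$.

**(b)** $\|x+g_Q\|_0\le|S|+\sum_{p\in Q}c_p$. *If $Q$ contains every piece with $c_p\ne\Delta_p$, the same bound holds with $\Delta_p$ in place of $c_p$.*

**(c)** $\sum_p\Delta_p=|T|-|S|$, $\ \sum_p|\Delta_p|\le|S|+|T|$, *and* $\ \sum_p(c_p-\Delta_p)\le\frac14\sum_p|\Delta_p|$.

*Proof.* **The pieces.** Process the nodes from the leaves upward. At node $u$, let $O_u$ be the set of points of $U\cap u$ that lie in no marked strict descendant of $u$. Mark $u$ if at least one of the following holds:

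- $|O_u|\ge18r$, in which case we call $u$ *full*;
- $u$ has two maximal marked strict descendants;
- $u$ is the root.

By induction, an unmarked node has $|O_u|<18r$ and at most one maximal marked strict descendant. Hence every node has $|O_u|<36r$ and at most two such descendants.

The pieces are the marked nodes. They form a rooted tree $\mathcal T$ in which each piece has at most two children, and the sets $O_p$ partition $U$. Every non-root piece is full or has two children. In particular, the non-root leaves of $\mathcal T$ are full. There are at most $|U|/(18r)$ full pieces, so $|\mathcal P|\le|U|/(9r)+1$.

For a non-root piece $w$, let $w^+$ be its parent in $\mathcal T$. We also use $w$ to name the edge $\{w,w^+\}$. Each piece meets at most three edges.

Assign each non-root node of the original tree to its lowest marked *strict* ancestor, and assign the root to itself. Let $v^p$ be the restriction of $v$ to the rows of the nodes assigned to $p$. Set

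$$
\beta_p\triangleq\eta\sum_{\text{edges }w\text{ meeting }p}\|v_w\|.
$$

There are at most $n$ edges, so the Cauchy–Schwarz inequality gives $\sum_p\beta_p\le2\eta\sqrt n\|v\|$.

**The costs.** Give each edge $w$ a *host*, which is a full piece $p$ with $O_p\subseteq w$. If $w$ is full, it is its own host. Otherwise $w$ has two children in $\mathcal T$, and its host is the rightmost leaf of $\mathcal T$ in the subtree of its left child. In the second case, $w$ is the lowest common ancestor of that leaf and the next leaf. Therefore each piece hosts at most two edges.

Let $\Delta_p\triangleq|T\cap O_p|-|S\cap O_p|$. Call a full piece *lopsided* if $|S\cap O_p|<r$ or $|T\cap O_p|<r$. These two counts sum to at least $18r$, so a lopsided piece has $|\Delta_p|\ge16r$.

Call an edge *costly* if its host is lopsided. Let $c_p$ be $\Delta_p$ plus $r$ times the number of costly edges meeting $p$. Then $|c_p|\le39r$. Each lopsided piece accounts for at most $4r$ in $\sum_p(c_p-\Delta_p)$. This proves (c).

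**The moves.** Fix $Q$, and let $\chi_p=1$ for $p\in Q$ and $\chi_p=0$ otherwise. An edge $w$ is *cut* if $\chi_w\ne\chi_{w^+}$. Let $g^0$ be the restriction of $h$ to $\bigcup_{p\in Q}O_p$. The vector $x+g^0$ equals $x^*$ on this union and $x$ elsewhere, so it has $|S|+\sum_{p\in Q}\Delta_p$ nonzeros.

For each cut edge $w$ with host $p$, choose $r$ indices in $O_p$. If the edge is not costly, choose them among the nonzeros of $x+g^0$. This is possible whether or not $p\in Q$.

Let $h|_w$ be the restriction of $h$ to the interval $w$. Since a Vandermonde matrix is invertible, some vector $y^w$ supported on the chosen indices has the same moments of orders $0,\dots,r-1$ as $h|_w$. Define

$$
g_Q\triangleq g^0-\sum_{w\text{ cut}}(\chi_w-\chi_{w^+})\,y^w .
$$

This vector is supported in $U$ and has at most $(36r+3r)|Q|$ nonzeros.

Only costly cut edges can enlarge the support of $x+g^0$, each by at most $r$, and each cut edge has an endpoint in $Q$. If $Q$ contains all pieces with $c_p\neq\Delta_p$, then no costly edge is cut. This proves (b).

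Telescoping along the paths of $\mathcal T$ gives

$$
g_Q=\chi_{\rm root}\,h+\sum_{w\text{ cut}}(\chi_w-\chi_{w^+})\,(h|_w-y^w),
$$

$$
\sum_{p\in Q}v^p=\chi_{\rm root}\,v+\sum_{w\text{ cut}}(\chi_w-\chi_{w^+})\,v_{<w},
$$

where $v_{<w}$ is the restriction of $v$ to the rows of the strict descendants of $w$.

The vector $h|_w-y^w$ is supported in $w$ and its first $r$ moments vanish. Its image under $\Phi$ is therefore zero outside the rows of the strict descendants of $w$. On those rows it equals $v-\Phi y^w$. Since $y^w$ is $r$-sparse and $(\Phi y^w)_w=v_w$, Lemma 1 gives

$$
\|\Phi(h|_w-y^w)-v_{<w}\|\le\eta\|v_w\|.
$$

Summing over the cut edges proves (a). ∎

**Lemma 3. Grouping into Feasible Moves.** *Suppose that $|S|\le\sigma$ and $|T|\le t\le\sigma$, and let $q\triangleq\min\{r,\frac\sigma{\sigma-t}\}$. There are sets $Q_1,\dots,Q_J\subseteq\mathcal P$, with $J\le|\mathcal P|$, such that every piece lies in at least one and at most $100$ of them, and*

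$$
\|x+g_{Q_j}\|_0\le\sigma,\qquad\|g_{Q_j}\|_0\le C_0\,qr\qquad\text{for all }j.
$$

*Proof.* Represent the unused budget by $\sigma-|S|$ *dummy* pieces with $\Delta_p=c_p=-1$. Call the pieces of $\mathcal P$ *real*. By Lemma 2(b), if a set of pieces has total cost at most $0$, then its real members give a feasible move.

Let $M$ be the sum of $|\Delta_p|$ over all real and dummy pieces with $\Delta_p<0$. The sum of all $\Delta_p$ is $|T|-\sigma$. Hence the positive $\Delta_p$ sum to at most $M$, and Lemma 2(c) gives

$$
\sigma-t\le M\le\sigma,\qquad\sum_p(c_p-\Delta_p)\le M/2.\tag{4}
$$

Here $M\le\sigma$ holds because $-\Delta_p\le|S\cap O_p|$ for each real piece.

**Case 1: $M<12K$.** Let $Q_1$ consist of all real pieces with $\Delta_p\ne0$ or $c_p\ne\Delta_p$, and omit it if it is empty. It has at most $2M+M/2\le30K$ members. The second part of Lemma 2(b) gives $\|x+g_{Q_1}\|_0\le|T|$. Every other real piece has cost $0$ and forms a move by itself.

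If $q=r$, each move changes at most $30K^2\le C_0qr$ coordinates. If $q<r$, then $\sigma=q(\sigma-t)\le qM$. Each move then changes at most $|U|\le2\sigma\le24qK\le C_0qr$ coordinates.

**Case 2: $M\ge12K$.** Now $\sigma\ge12K$, so $|\mathcal P|\le2\sigma/(9r)+1\le\sigma/(2r)$.

Let $\tau\triangleq r/(2q)$. For each real piece with $0<|c_p|<\tau$, round its cost up to $\tau$ if it is positive and up to $0$ if it is negative. If $q=r$, nothing changes, since the costs are integers. Otherwise the total increase is at most $|\mathcal P|\tau\le(\sigma-t)/4\le M/4$. By (4), the positive rounded costs sum to at most $2M$, and the negative ones sum to at most $-M/4$.

Pack the pieces of positive cost into bundles, closing a bundle as soon as its cost reaches $K$. Keep the last, unclosed bundle if it is nonempty. Every bundle has cost at most $2K$, and there are at most $2M/K+1\le3M/K$ of them.

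Pack the pieces of negative cost in the same way, closing a bundle as soon as its cost is at most $-2K$. This time discard the unclosed bundle. Every bundle has cost in $[-3K,-2K]$, and there are at least $\lfloor M/(12K)\rfloor\ge M/(24K)$ of them.

Pair each positive bundle with a negative one, using each negative bundle at most $72$ times. Each pair has total cost at most $0$ and contains at most $5K/\tau=390q$ real pieces. It therefore gives a feasible move that changes at most $390qK\le C_0qr$ coordinates. Finally, let each real piece with $c_p\le0$ also form a move by itself.

Every real piece is now used between $1$ and $73$ times, and there are at most $|\mathcal P|$ moves. ∎

Set $\theta_0\triangleq10^{-3}\varepsilon^{2r(d+1)}$. The proximal term in the next lemma is needed in Section 4.

**Lemma 4. Averaging.** *Assume (3). Suppose that every piece lies in at least one and at most $100$ of the sets $Q_1,\dots,Q_J$. Write $g_j\triangleq g_{Q_j}$ and $\xi\triangleq b-Ax^*$. For $0\le\theta\le\theta_0$,*

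$$
\sum_{j=1}^J\Big(f(x+g_j)+\tfrac\theta2\|g_j\|^2-f(x)\Big)\le-\tfrac13\|Ah\|^2+200\,\|\xi\|\,\|Ah\|.\tag{5}
$$

*Proof.* If $h=0$, then Lemma 2(a) and the injectivity of $\Phi$ give $g_j=0$ for all $j$. Otherwise rescale $x,x^*,b$ so that $\|v\|=1$.

Write $\Phi g_j=\sum_{p\in Q_j}v^p+\zeta_j$. By Lemma 2, $\sum_j\|\zeta_j\|\le200\eta\sqrt n\le\delta$. Let $\alpha_p\in[1,100]$ be the number of sets containing $p$, and put

$$
W\triangleq\sum_p\alpha_p\|v^p\|^2\in[1,100],\qquad\bar g\triangleq\sum_jg_j .
$$

Since the $v^p$ are orthogonal and sum to $v$,

$$
\langle v,\Phi\bar g\rangle\ge W-\delta,\qquad\|\Phi\bar g\|\le100+\delta,\qquad\sum_j\|\Phi g_j\|^2\le(\sqrt W+\delta)^2 .
$$

The vectors $h$, $g_j$ and $\bar g$ are all supported in $U$, and $|U|\le2s$. Therefore

$$
\langle Ah,A\bar g\rangle\overset{(a)}{\ge}\langle v,\Phi\bar g\rangle-\delta\|\Phi\bar g\|\ge W-0.02,
$$

$$
\sum_j\|Ag_j\|^2\overset{(b)}{\le}(1+\delta)(\sqrt W+\delta)^2\le W+0.02,
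$$

$$
\tfrac\theta2\sum_j\|g_j\|^2\overset{(c)}{\le}\tfrac12\cdot10^{-3}(\sqrt W+\delta)^2\le0.06,
$$

where step (a) is the polarized form of (3), step (b) is (3), and step (c) is the last statement of Lemma 1.

Now $f(x+g)-f(x)=-\langle Ah+\xi,Ag\rangle+\frac12\|Ag\|^2$. So the left side of (5) is at most

$$
-W/2+0.09+\|\xi\|\|A\bar g\|\le-0.41+\|\xi\|\|A\bar g\| .
$$

By (3), we have $\|Ah\|^2\le1+\delta$ and $\|A\bar g\|\le200\|Ah\|$. This gives (5). ∎

*Proof of Theorem 2.* **(a)** Apply Lemma 4 with $\theta=0$ to the moves of Lemma 3. They are feasible and change at most $k$ coordinates, so stationarity makes the left side of (5) nonnegative. Hence $\|Ah\|\le600\|\xi\|$. If $\xi=0$, then (3) and Lemma 1 give $h=0$.

**(b)** Use the singletons $\{p\}$ as moves. Each changes at most $39r$ coordinates. By Lemma 2(b) and (c), their changes in support size sum to at most $\sum_pc_p\le\frac54|T|-\frac34|S|$. Stationarity and (5) give

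$$
\tfrac13\|Ah\|^2+\tfrac34\lambda|S|\le200\|\xi\|\|Ah\|+\tfrac54\lambda|T|\le\tfrac16\|Ah\|^2+60000\|\xi\|^2+\tfrac54\lambda|T|.
$$

The claim follows because $f(x)\le\|Ah\|^2+\|\xi\|^2$ and $F(x^*)=\frac12\|\xi\|^2+\lambda|T|$. ∎

## 4 Convergence Analysis

For the constrained problem, the block decomposition algorithm of [1] chooses a working set $B$ of size $k\le n$ and sets

$$
x^{i+1}\in\arg\min_z\Big\{f(z)+\tfrac\theta2\|z-x^i\|^2:\ \|z\|_0\le\sigma,\ z=x^i\text{ outside }B\Big\}.\tag{6}
$$

We consider two rules. The *random* rule draws $B$ uniformly. The *best-block* rule takes a $B$ for which the value of (6) is smallest.

**Theorem 3. Linear Convergence from Every Starting Point.** *Under the assumptions of Theorem 2(a), let $0<\theta\le\theta_0$. Let $x^0$ be feasible and let $x^*$ be $t$-sparse. Then*

$$
\mathbb E\max\big\{0,\ f(x^i)-1201^2f(x^*)\big\}\le\Big(1-\frac{\rho\,r}{12s}\Big)^if(x^0),
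$$

*where $\rho=1$ for the best-block rule and $\rho=1/\binom nk$ for the random rule.*

*Proof.* The objective never increases, since $z=x^i$ is allowed in (6).

Suppose that $x=x^i$ has $f(x)>1201^2f(x^*)$. The triangle inequality gives $\|Ah\|>1200\|\xi\|$, and hence $f(x)\le\|Ah\|^2$. The right side of (5) is then at most $-\|Ah\|^2/6\le-f(x)/6$.

Lemma 3 supplies $J\le|\mathcal P|\le2s/r$ moves, so one of them lowers the objective of (6) by at least $rf(x)/(12s)$. The best-block rule does at least as well. The random rule draws a set containing the support of this move with probability at least $1/\binom nk$. Taking conditional expectations and iterating proves the claim. ∎

**Remarks.** If $b=Ax^*$, then (3) and Lemma 1 give $\|x^i-x^*\|^2\le4\varepsilon^{-2r(d+1)}f(x^i)$. Thus the iterates converge to the signal itself. The logarithm of the prefactor is $O(r^2\log^2n)$. For fixed $k$, both rules reach accuracy $\gamma$ with an expected number of arithmetic operations polynomial in $m$, $n$ and $\log(f(x^0)/\gamma)$.

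## 5 Lower Bound Analysis

In this section $A$ is an arbitrary real matrix, with no assumption of randomness, normalization or conditioning.

Let $D_j(q)$ be the least distance from $A_j$ to the span of $q$ other columns, so that $D_j(0)=\|A_j\|$. By definition,

$$
\|Ag\|\ge|g_j|\,D_j(q)\quad\text{if }g\text{ has at most }q\text{ nonzeros outside }j.\tag{7}
$$

Here and below, $g_j$ denotes a coordinate of $g$. The key observation is that exactness forces near-dependencies to be local: $s$ columns cannot approximate a column much better than $k-1$ columns can.

**Lemma 5.** *Let $n\ge4s$ and $2\le k\le s$. Suppose that either*

**(a)** *$A$ is $(\sigma,1,k)$-exact for every $k\le\sigma\le s$, or*

**(b)** *$A$ is $(s,s,k)$-exact.*

*Then any $s+1$ columns are linearly independent, and $D_j(s)\ge D_j(k-1)/(5s)$ for all but at most $s$ indices $j$.*

*Proof.* If $D_j(s)=0$, then for $b=A_j$ and budget $s$ there is a global minimizer other than $e_j$. This is excluded in both cases, which proves the independence.

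**(a)** Fix $j$ and $k\le\sigma\le s$, and take $b=A_j$. Let $x$ be a $\sigma$-sparse vector with $x_j=0$ and $\|Ax-b\|=D_j(\sigma)$.

Since $x\ne e_j$, it is not stationary. So some $\sigma$-sparse $z$ has $\|z-x\|_0\le k$ and $\|Az-b\|<D_j(\sigma)$. By the choice of $x$, we have $z_j\ne0$. Applying (7) to $z-x$ and to $e_j-z$ gives

$$
|z_j|\,D_j(k-1)\le2D_j(\sigma),\qquad|1-z_j|\,D_j(\sigma-1)\le D_j(\sigma).
$$

As $|z_j|+|1-z_j|\ge1$, we obtain

$$
\frac1{D_j(\sigma)}\le\frac1{D_j(\sigma-1)}+\frac2{D_j(k-1)}.
$$

Summing over $\sigma=k,\dots,s$ gives $D_j(s)\ge D_j(k-1)/(2s)$ for every $j$.

**(b)** Both the hypothesis and the conclusion are invariant under scaling the columns. We may thus assume that $D_j(k-1)=1$ for all $j$. By (7), $\|g\|_\infty\le\|Ag\|$ for all $k$-sparse $g$.

For an index set $V$ of size $s+1$, let $\Theta=\Theta(V)$ be the inverse of the Gram matrix of the columns in $V$. We claim that

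$$
|\Theta_{ij}|\le2\sqrt{\Theta_{jj}}\qquad\text{for distinct }i,j\in V.\tag{8}
$$

Suppose not. Let $h$ be the $j$-th column of $\Theta$, extended by zeros. Then $\|Ah\|^2=\Theta_{jj}$, and $Ah$ is orthogonal to the columns in $V\setminus\{j\}$.

Define $x$ with support $V\setminus\{j\}$ by setting $x_i=-h_i$ and $x_l=2\|Ah\|$ for $l\in V\setminus\{i,j\}$. The vector $x^*\triangleq x+h$ is $s$-sparse because $x^*_i=0$. Take $b=Ax^*$.

Suppose that a feasible $z$ with $\|z-x\|_0\le k$ improves on $x$. Then

$$
\|z-x\|_\infty\le\|A(z-x)\|<2\|Ah\|.
$$

All $s$ nonzeros of $x$ have magnitude at least $2\|Ah\|$, so $z$ has the same support as $x$. But $x$ is optimal on that support, by the orthogonality above. Hence $x\ne x^*$ is stationary, a contradiction. This proves (8).

The number $\Theta_{ii}$ is the inverse squared distance from $A_i$ to the span of the other columns in $V$. Deleting $j$ from $V$ lowers it by $\Theta_{ij}^2/\Theta_{jj}\le4$, and adding a column cannot lower it. Any two sets of size $s+1$ containing $i$ differ by at most $s$ exchanges. Consequently,

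$$
\Theta_{ii}(V)\ge D_i(s)^{-2}-4s\qquad\text{for every }V\ni i\text{ of size }s+1.
$$

Suppose that $s+1$ indices have $D_i(s)<1/(5s)$, and let $V$ consist of them. Then every $\Theta_{ii}\ge16s^2$. By (8), the matrix with entries $\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$ has unit diagonal and off-diagonal entries of magnitude at most $1/(2s)$. Its eigenvalues are therefore at least $1/2$. It follows that

$$
\|A_i\|^2=(\Theta^{-1})_{ii}\le2/\Theta_{ii}<1,
$$

which contradicts $\|A_i\|\ge D_i(k-1)=1$. ∎

We finish with a volume comparison, as in the lower bound for $\ell_1$ minimization [3].

**Theorem 4. Lower Bound for Every Matrix.** *Let $n\ge4s$ and $2\le k\le s/2$, and let $A$ satisfy either hypothesis of Lemma 5. Put $\kappa\triangleq\max_j\|A_j\|/D_j(k-1)$. Then*

$$
m\ge\frac{s}{4k}\cdot\frac{\log(n/2s)}{\log(1+5s^2)}\qquad\text{and}\qquad m\ge\frac s4\cdot\frac{\log(n/2s)}{\log(1+5s^2\kappa)}.\tag{9}
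$$

*Proof.* Let $(q,\Gamma)=(k,5s)$ for the first bound and $(q,\Gamma)=(1,5s\kappa)$ for the second. By Lemma 5, at least $n/2$ indices satisfy $D_j(s)\ge D_j(q-1)/\Gamma>0$. For each of them, choose a $q$-sparse vector $g^j$ with

$$
g^j_j=1/D_j(q-1),\qquad\|Ag^j\|=1.
$$

Join distinct indices $i,j$ by an edge if $g^j_i\ne0$ or $g^i_j\ne0$. This graph has average degree at most $2(q-1)$. By Turán's theorem, it has an independent set $I$ with $|I|\ge n/(4q)$.

Let $p\triangleq\lfloor s/(2q)\rfloor\ge s/(4q)$. For each $p$-element set $E\subseteq I$, the point $y_E\triangleq\sum_{j\in E}Ag^j$ has norm at most $p$.

If $E\ne E'$, pick $j\in E\setminus E'$. Then $y_E-y_{E'}=Ag$ for a vector $g$ with at most $2pq\le s$ nonzeros. Independence of $I$ gives $g_j=1/D_j(q-1)$. By (7), $\|y_E-y_{E'}\|\ge1/\Gamma$.

Comparing volumes of balls in $\mathbb R^m$ yields

$$
\Big(\frac n{2s}\Big)^p\le\binom{|I|}p\le(1+2p\Gamma)^m\le(1+s\Gamma)^m .
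$$

Taking logarithms proves both bounds. ∎

*Proof of Theorem 1.* The lower bounds follow from the first inequality in (9), together with $m>s$ from Lemma 5.

For the upper bounds with $k\ge2C_0$, apply Proposition 1 and Theorem 2(a). Take $r=\lfloor\sqrt{k/C_0}\rfloor$ in the tight case. Take $r=\lfloor k/(2C_0)\rfloor$ in the slack case, where $\sigma/(\sigma-t)\le2$.

For $2\le k<2C_0$, it suffices to use $O(s\log(n/s))$ rows. With this many rows, a random sign matrix satisfies (3) with $\Phi$ replaced by the identity [17]. Match each index of $T\setminus S$ with a distinct index of $S\setminus T$ or with an unused unit of budget. The matched pairs and the remaining singletons partition $U$. The restrictions of $h$ to these parts are feasible 2-sparse moves, which are orthogonal and sum to $h$. The calculation of Lemma 4, with $\theta=0$ and $\zeta_j=0$, then gives exactness. ∎

## 6 Discussions

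**▶ The gain needs nearly dependent columns.** Suppose that every $k$ columns are well conditioned, as they are with high probability for Gaussian matrices with $m\ge Ck\log(en/k)$. Then $\kappa=O(1)$, and the second bound in (9) limits the gain to $O(\log s)$ regardless of $k$. More generally, an exact matrix with $m\le(s/r)\log(n/2s)$ must have

$$
\kappa\ge\frac{e^{r/4}-1}{5s^2}.
$$

So beyond a logarithmic factor, larger blocks help only when some $k$ columns are nearly dependent.

**▶ Noise.** Theorem 2 controls the objective and the prediction error by absolute constants. For the coefficient error $\|x-x^*\|$, it gives only a noise amplification of $\exp(O(r^2\log^2n))$. Our constants are also large, and we do not propose Construction 1 as a practical sensing scheme.

**▶ What remains open.** The factor $\log s$ in Theorem 1 is not resolved. Because of it, the lower bounds exceed order $s$ only when $n$ is superpolynomial in $s$. The separation from $\ell_1$ minimization does not have this restriction.

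For a tight budget, we also do not know whether the true gain is closer to $\sqrt k$ or to $k$. The square root arises in Lemma 3: one piece may need order $r$ units of budget, while each of order $r$ other pieces releases only one.

## 7 Conclusions

The block-$k$ hierarchy of [1] trades block size for measurements. With slack in the budget, blocks of size $k$ divide the term $s\log(n/s)$ by $k$, and no matrix improves on this by more than a factor $O(\log s)$. Even without slack, blocks of polylogarithmic size make every sparse signal the unique stationary point of least squares with $O(s)$ measurements. No choice of matrix allows $\ell_1$ minimization to match this when $n/s\to\infty$.

# Appendix

## A Proof of Lemma 1

We may assume that $y\ne0$. For $i\in\operatorname{supp}y$, consider the Lagrange polynomial

$$
L_i(X)=\prod_{j\in\operatorname{supp}y,\ j\ne i}\frac{X-j}{i-j}.
$$

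It has degree less than $a$, and the absolute values of its coefficients sum to at most $(2n)^{r-1}$. Since $y_i=\sum_jL_i(j)y_j$, the entry $y_i$ is a combination of the moments of orders $0,\dots,a-1$ with these coefficients. Hence

$$
\|y\|_1\le r(2n)^{r-1}\,\varepsilon^{-(r\ell(u)+a-1)}\,\|(\Phi y)_u\|.\tag{10}
$$

A column of $\Phi$ has at most $r(d+1)\le n^2$ nonzero entries. Those in the rows named in the lemma are at most $n^{r-1}\varepsilon^{r\ell(u)+a}$. The $\ell_1$ norm of $\Phi y$ on these rows is therefore at most

$$
n^{r+1}\cdot r(2n)^{r-1}\,\varepsilon\,\|(\Phi y)_u\|\le\eta\,\|(\Phi y)_u\|.
$$

For the last statement, apply (10) with $a=r$ to the restriction of $x$ to each leaf $u$. Since $r(2n)^{r-1}\le1/\varepsilon$, this gives $\|x|_u\|\le\varepsilon^{-r(d+1)}\|(\Phi x)_u\|$. Square and sum over the leaves. ∎

## B Proof of Proposition 1

Let $h$ have support $U$ with $|U|\le2s$, and let $v=\Phi h$. Call a node *heavy* if it contains more than $r$ points of $U$, and *light* otherwise. Leaves are light, and ancestors of heavy nodes are heavy. For a heavy node $u$ with children $w,w'$, set

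$$
n_u\triangleq\min\{r,\ |U\cap w|,\ |U\cap w'|\}.
$$

Let $I(U)$ consist of the $r$ root rows and of all rows $(w,\nu)$ such that $w$ is a child of a heavy node $u$ and $\nu<n_u$.

**(a) The vector $v$ is concentrated on $I(U)$.** The rows outside $I(U)$ are of two kinds.

The first kind belongs to strict descendants of a maximal light node $w$. By Lemma 1, these rows have norm at most $\eta\|v_w\|$ for each $w$. Their total squared norm is at most $\eta^2\|v\|^2$.

The second kind consists of the rows with $\nu\ge n_u$ in the children of a heavy node $u$ with $n_u<r$. Let $w$ be a child containing exactly $n_u$ points of $U$, and let $w'$ be the other child. By Lemma 1, these rows of $w$ have norm at most $\eta\|v_w\|$. By (2), these rows of $w'$ have norm at most $\eta\|v_u\|+\eta\|v_w\|$. Summing over $u$ gives a total squared norm of at most $5\eta^2\|v\|^2$.

Thus $v=v'+v''$, where $v'$ is the restriction of $v$ to $I(U)$ and $\|v''\|\le3\eta\|v\|$.

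**(b) The sets $I(U)$ are small and few.** Light children of heavy nodes are pairwise disjoint. So the heavy nodes with a light child contribute at most $|U|$ to $\sum_un_u$.

There are at most $|U|/r$ minimal heavy nodes, and hence at most $|U|/r$ nodes with two heavy children. These also contribute at most $|U|$. Therefore $\sum_un_u\le4s$ and $|I(U)|\le r+8s\le9s$.

At depth $\ell$ there are at most $\min\{2^\ell,2s/r\}$ heavy nodes. Since $2^d\le2n/r$, the total number of heavy nodes is at most

$$
H\triangleq\Big\lceil\frac{2s}r\log_2\frac{8n}s\Big\rceil .
$$

A rooted subtree is determined by two bits per node in preorder, so there are at most $4^H+1$ possible sets of heavy nodes. For each of them, there are at most $\binom{H+4s}{H}\le2^{H+4s}$ choices of the numbers $n_u$. Hence there are at most $2^{3H+4s+1}$ different sets $I(U)$.

**(c) The random signs preserve all of them.** We use [17, Lemma 5.1] in the following form. For a fixed set of at most $9s$ coordinates, with probability at least $1-2(48/\delta)^{9s}e^{-c'm}$,

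$$
\big|\|Gz\|-\|z\|\big|\le\tfrac\delta4\|z\|
$$

for all $z$ supported on that set. Here $c'>0$ depends only on $\delta$.

By (b) and a union bound, this holds for all sets $I(U)$ simultaneously with probability at least $1-e^{-cm}$, provided that $m\ge C(s+H)$. Also, $\|G\|\le\|G\|_F=\sqrt N\le2\sqrt n$. On this event, part (a) gives

$$
\big|\|Gv\|-\|v\|\big|\le\Big(\frac\delta4+3\eta+6\eta\sqrt n\Big)\|v\|\le\frac\delta3\|v\| .
$$

Squaring yields (3). ∎
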